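# Sharp Estimates for the Dependence of a Shrinking Projection Method on Its Initial Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the iterates of the shrinking projection algorithm of Liu, Chang, Zuo and Li (Filomat 33, 5345–5353 (2019)) depend on the initial point. We work in a 2-uniformly convex and 2-uniformly smooth space, under a Lipschitz and contraction condition, with initial points at distance about one from the solution. The $n$th iterate is then Hölder continuous with exponent $2^{1-n}$, and a change of size $\delta$ in the initial point moves the whole sequence by $O((\log\log(1/\delta))^{-1/2})$. Both estimates are best possible for this class of problems, already in Hilbert spaces. The second is attained by one fixed Lipschitz, strongly monotone operator on $\ell_2$.

*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Keywords.* Split feasibility problem; shrinking projection method; maximal monotone operator; stability; lower bound.

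## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Takahashi, Xu and Yao [2] studied the more general problem of finding a point of

$$Q=\{x: 0\in Bx,\ Lx\in F(T)\}. \tag{1.1}$$

Here $B$ is maximal monotone, $L$ is bounded and linear, and $F(T)$ is the fixed point set of a nonexpansive mapping $T$. In Hilbert spaces they proved weak convergence of

$$x_{n+1}=J^B_{\lambda_n}\big(x_n-\gamma_nL^*(I-T)Lx_n\big). \tag{1.2}$$

Liu, Chang, Zuo and Li [3] treated (1.1) for $L:E_1\to E_2$ between Banach spaces. To obtain strong convergence they used the shrinking projection method, which is due to Takahashi, Takeuchi and Kubota [4]. Their algorithm starts from $x_1=u$ and $C_1=E_1$ and adds two half-spaces, or *cuts*, at each step:

$$\begin{cases} z_n=J_1^{-1}\big(J_1x_n+\gamma L^*J_2(P_{F(T)}-I)Lx_n\big),\\ y_n=J_1^{-1}\big((1-\alpha_n)J_1z_n+\alpha_nJ_1J^B_\lambda z_n\big),\\ C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n),\ \phi(v,z_n)\le\phi(v,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}u.\end{cases} \tag{1.3}$$

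We write $x_n(u)$ for these iterates.

For $0<\gamma_n\le1/\|L\|^2$, every iterate of (1.2) is a nonexpansive function of the initial point. In Hilbert spaces the same is true of the limit $P_Qu$ of (1.3). It is therefore natural to ask whether the convergence theorem of [3] can be improved to include a comparable estimate for $x_n(u)$. We determine how far this is possible.

Our setting is condition (R) of Section 2. It says that the steps producing $y_n$ and $z_n$ are Lipschitz and contract towards the solution, except that the step producing $z_n$ may be the identity. Under (R), for initial points whose distances from the solution lie in $[1/2,2]$ and for $\|u-u'\|\le\delta\le1/16$, we prove

$$\|x_n(u)-x_n(u')\|\le K^n\delta^{2^{1-n}},\qquad \sup_n\|x_n(u)-x_n(u')\|\le\frac{K}{\sqrt{\log\log(1/\delta)}}.$$

Our main results are the matching lower bounds. Theorem 3.2 uses the two cuts of (1.3) to halve the Hölder exponent at every step, for problems in $\mathbb R^n$ that depend on $\delta$. Theorem 3.3 attains the second estimate with one problem in $\ell_2$. It needs only one cut per step, so it also applies to the method of [4]. These results concern the iterates and do not affect convergence to the solution.

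The square-root sensitivity of a single projection to changes in the convex set is classical; see Daniel [5]. Our task is to make this loss recur indefinitely when the algorithm itself generates the sets from a contraction. Kimura [6] bounded the limiting residual of shrinking projections computed with errors, which is a different kind of stability. Pang [7] proved an $O(n^{-1/2})$ error bound for Haugazeau's method under an error bound condition, and we adapt his argument in one step. Slow behaviour of cutting-plane methods is also known from the example in [8, Section 3.3]. We know of no earlier sharp estimate for the dependence of shrinking projection iterates on the initial point.

## 2. Preliminaries

As in [3], $E_1$ is a real 2-uniformly convex and 2-uniformly smooth Banach space, and $E_2$ is smooth, strictly convex and reflexive. Their normalized duality mappings are $J=J_1$ and $J_2$. We put

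$$J_\lambda^B=(J+\lambda B)^{-1}J,\qquad \phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

The metric projection onto a closed convex set $C$ is $P_C$, and $\Pi_Cu$ is the minimizer of $\phi(\cdot,u)$ on $C$. We assume $\lambda,\gamma>0$, $\alpha_n<1$ and $\inf\alpha_n>0$.

By the inequalities of Xu [9], there is $M\ge1$ such that

$$M^{-1}\|x-y\|^2\le\phi(x,y)\le M\|x-y\|^2,\qquad\|Jx-Jy\|\le M\|x-y\|. \tag{2.1}$$

In particular $\langle x-y,Jx-Jy\rangle\ge M^{-1}\|x-y\|^2$. The identity

$$\phi(v,y)=\phi(v,x)+\phi(x,y)+2\langle v-x,Jx-Jy\rangle \tag{2.2}$$

gives

$$|\phi(v,x)-\phi(v,y)|\le3M\|x-y\|\,(\|v-x\|+\|v-y\|). \tag{2.3}$$

**Lemma 2.1** [10] Let $C\subseteq E_1$ be nonempty, closed and convex, and let $x=\Pi_Cu$. Then every $v\in C$ satisfies $\langle v-x,Ju-Jx\rangle\le0$ and $\phi(v,x)+\phi(x,u)\le\phi(v,u)$.

Write the first two lines of (1.3) as $z_n=Zx_n$ and $y_n=Y_nx_n$.

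**Condition (R).** There are $x^*\in Q$, $\Lambda>0$ and $\kappa\in(0,1)$ such that $Z$ and all $Y_n$ are $\Lambda$-Lipschitz,

$$\phi(x^*,Y_nx)\le\kappa\,\phi(x^*,x)\qquad(x\in E_1,\ n\ge1),$$

and $Z$ either satisfies the same inequality or is the identity.

This condition forces $Q=\{x^*\}$. For consistent problems it holds in two basic cases.

(i) The spaces are Hilbert spaces, $F(T)$ is a single point, $L$ is bounded below and $\gamma<1/\|L\|^2$. Then $Z$ is a strict contraction and the resolvent is nonexpansive.

(ii) $T=I$ and $B$ is $\mu$-strongly monotone. Then $Z=I$, the maps $Y_n$ are uniformly Lipschitz by (2.1), and (2.2) gives $\phi(x^*,x)\ge(1+2\lambda\mu/M)\,\phi(x^*,J_\lambda^Bx)$. The inequality for $Y_n$ follows because $\phi(x^*,J^{-1}\cdot)$ is convex.

Our examples are in Hilbert spaces, where $\phi(x,y)=\|x-y\|^2$ and $\Pi_C=P_C$. We first prescribe the trajectories and then find an operator that produces them. The next lemma is a form of the standard argument of Kirszbraun and Minty [11, 12]; see [13] for its use in worst-case constructions.

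**Lemma 2.2** Let $H$ be a Hilbert space, $0<\alpha<1$, $\lambda>0$ and $0\le\beta\le\alpha/8$. Suppose that $\mathcal D\subseteq H\times H$ contains $(0,0)$ and that

$$\langle a-a',x-x'\rangle\ge\beta\|x-x'\|^2+\tfrac2\alpha\|a-a'\|^2 \tag{2.4}$$

for all $(x,a),(x',a')\in\mathcal D$. Then there is a Lipschitz maximal monotone operator $B:H\to H$ with $B0=0$ such that

$$(1-\alpha)x+\alpha J^B_\lambda x=x-a\qquad\text{for all }(x,a)\in\mathcal D.$$

If $\beta>0$, then $B$ is strongly monotone.

**Proof** Inequality (2.4) says that $V:x\mapsto x-4a/\alpha$ is well defined and $\sqrt{1-8\beta/\alpha}$-Lipschitz. Kirszbraun's theorem extends $V$ to $H$ with the same constant. Then $a(x)=\frac\alpha4(x-Vx)$ satisfies (2.4) on all of $H$.

The map $R=I-a/\alpha=\frac34I+\frac14V$ is a nonexpansive bijection with a Lipschitz inverse. By (2.4),

$$\langle a(x)-a(x'),Rx-Rx'\rangle\ge\beta\|Rx-Rx'\|^2.$$

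Hence $B=(R^{-1}-I)/\lambda$ is monotone, and strongly so if $\beta>0$. It is Lipschitz and everywhere defined, hence maximal, and $J_\lambda^B=R$. ∎

## 3. The Main Results

**Theorem 3.1** Assume (R). There is $K$, depending only on $M,\Lambda,\kappa$, with the following property. If $\|u-x^*\|$ and $\|u'-x^*\|$ lie in $[1/2,2]$ and $\|u-u'\|\le\delta$, where $0<\delta\le1/16$, then

$$\|x_n(u)-x_n(u')\|\le K^n\delta^{2^{1-n}}\qquad(n\ge1), \tag{3.1}$$

$$\sup_n\|x_n(u)-x_n(u')\|\le\frac K{\sqrt{\log\log(1/\delta)}}. \tag{3.2}$$

**Proof** The positive constants $c,C$ below depend only on $M,\Lambda,\kappa$ and may change from line to line. Put $x_n=x_n(u)$, $x_n'=x_n(u')$ and $r_n=\|x_n-x^*\|$. By (R), $x^*\in C_n$ for all $n$. Lemma 2.1 and (R) show that all points of both runs lie within distance $C$ of $x^*$.

**Step 1** *We have $r_n\le C/\sqrt n$.*

We follow [7, Theorem 4.8]. Let $G_n=\phi(x^*,u)-\phi(x_n,u)$. Lemma 2.1 and (2.2) give

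$$cr_n^2\le G_n\le Cr_n,\qquad G_n-G_{n+1}\ge c\|x_{n+1}-x_n\|^2.$$

By (R) and (2.3), $\|x_n-y_n\|\ge cr_n$. Since $\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)$, we also have $\|x_n-y_n\|\le C\|x_{n+1}-x_n\|$. Thus $G_n-G_{n+1}\ge cG_n^2$, which implies $G_n\le C/n$.

**Step 2** *We have $r_n\ge c^n$.*

Each nontrivial cut made at step $k$ has the form $\{\psi\le0\}$, where $\psi(v)=\phi(v,Sx_k)-\phi(v,x_k)$ and $S$ is $Y_k$ or $Z\neq I$. The function $\psi$ is affine and $Cr_k$-Lipschitz, and

$$\psi(x^*)\le-cr_k^2. \tag{3.3}$$

So $C_n$ contains the ball of radius $c\min_{k<n}r_k$ about $x^*$. By Lemma 2.1, $x_n$ is not interior to $C_n$ unless $x_n=u$. Hence $r_n\ge c\min_{k<n}r_k$, and the claim follows.

**Step 3** *Proof of the two estimates.*

Put $\varepsilon_n=\max_{k\le n}\|x_k-x_k'\|$, $x=x_{n+1}$ and $x'=x_{n+1}'$. By (2.3), each function $\psi$ defining $C_{n+1}$ satisfies $\psi(x')\le C\varepsilon_n$. By (3.3) and Step 2, the point $(1-t)x'+tx^*$ belongs to $C_{n+1}$ for $t=\min\{1,C^n\varepsilon_n\}$. Lemma 2.1 then gives

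$$\langle x'-x,Ju-Jx\rangle\le C^n\varepsilon_n.$$

Interchange the two runs and add the two inequalities. Using (2.1), we obtain $\|x-x'\|^2\le C^n\varepsilon_n$. Therefore $\varepsilon_{n+1}\le C^n\sqrt{\varepsilon_n}$, and induction gives $\varepsilon_n\le C^{2n}\delta^{2^{1-n}}$. This is (3.1).

Let $D=\log\log(1/\delta)\ge1$. For $n\le D$, (3.1) gives $\varepsilon_n\le C^D\exp(-(e/2)^D)\le C/\sqrt D$. For $n>D$, apply Step 1 to both runs. This proves (3.2). ∎

The exponent in (3.1) cannot be increased for any $n$.

**Theorem 3.2** Let $n\ge2$, $\alpha_k\equiv\alpha\in(0,1)$ and $\lambda,\gamma>0$. Take $E_1=E_2=\mathbb R^n$ and $T=0$. There are $c>0$ and an operator $L$ with $\gamma\|L\|^2=2/3$ such that the following holds. For every sufficiently small $\delta>0$ there are a Lipschitz maximal monotone operator $B$ with $B0=0$ and points $u^\pm$ with norms in $[1/2,2]$ for which

$$\|u^+-u^-\|=\delta,\qquad\|x_n(u^+)-x_n(u^-)\|\ge c\,\delta^{2^{1-n}}.$$

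All these problems satisfy (R) with $M=\Lambda=1$ and $\kappa=1/4$.

**Proof** Choose $L$ so that $A=\gamma L^*L$ is diagonal, with distinct entries in $[1/2,2/3]$ and $Ae_1=\frac23e_1$. Then $Z=I-A$ has norm at most $1/2$, which gives the last assertion.

**Step 1** *A reference run.*

For $B=0$ and $u=e_1$ we have $x_k=(2/3)^{k-1}e_1$. Thus

$$x_{k+1}=u-\mu_kAx_k,\qquad\mu_k=(3/2)^k-1,$$

and $x_{k+1}$ strictly satisfies the cuts made before step $k$. Hence $x_k=\pi_k(A)u$, where $\pi_1=1$ and $\pi_{k+1}(t)=1-\mu_kt\,\pi_k(t)$. By induction, $\pi_{k+1}(1)$ is an odd integer divided by $2^{k(k+1)/2}$, so it is nonzero.

Fix $\bar u$ close to $e_1$ with no zero coordinate, and denote its run for $B=0$ by $\bar x_k,\bar z_k$. By continuity, for $k<n$ the same recursion holds with slightly different $\mu_k>0$, the older cuts remain strict, and $\pi_{k+1}(1)\ne0$.

The polynomials $(1-t)\pi_1,\dots,(1-t)\pi_k,\pi_{k+1}$ are linearly independent and have degree less than $n$. Therefore $\bar z_1,\dots,\bar z_k,\bar x_{k+1}$ are linearly independent. Choose $d_k$ with

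$$\langle d_k,\bar z_j\rangle=0\quad(j<k),\qquad\langle d_k,\bar z_k\rangle=\langle d_k,\bar x_{k+1}\rangle=1. \tag{3.4}$$

Put $w_k=\bar x_{k+1}-\bar z_k$. Then $\langle d_k,w_k\rangle=0$, whereas $\langle A\bar x_k,w_k\rangle=\frac12\|A\bar x_k\|^2>0$. So $d_k$ is not parallel to $A\bar x_k$.

**Step 2** *Two perturbed runs.*

Let $x_1^\pm=u^\pm=\bar u\pm\frac\delta2e_1$ and $\delta_k=\delta^{2^{1-k}}$. We prescribe the points $y_k^\pm$ inductively so that, as $\delta\to0$,

$$x_k^\pm=\bar x_k+O(\delta_k),\qquad\|x_k^+-x_k^-\|\ge c_k\delta_k \tag{3.5}$$

with $c_k>0$ independent of $\delta$.

Assume (3.5) for some $k<n$. Put $z_k^\pm=Zx_k^\pm$ and $D=z_k^+-z_k^-$, so that $\|D\|\ge c_k\delta_k/3$. Choose a sign $s$ with $s\langle D,w_k\rangle\ge0$, and set

$$\Delta=\frac\alpha4\Big(D+s\|D\|\frac{w_k}{\|w_k\|}\Big),\qquad a_k^\pm=\epsilon_k\delta_{k+1}d_k\pm\frac\Delta2,\qquad y_k^\pm=z_k^\pm-a_k^\pm.$$

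The constant $\epsilon_k>0$ is chosen below. We have $\Delta=O(\delta_k)$ and $|\langle\Delta,w_k\rangle|\ge\alpha c_k\|w_k\|\delta_k/12$.

Let $v_z^\pm$ and $v_y^\pm$ be the projections of $u^\pm$ onto the new cuts given by $z_k^\pm$ and $y_k^\pm$, each taken alone. Near the reference run these projections depend smoothly on the data. Since $\delta_{k+1}^2=\delta_k$,

$$v_z^\pm=\bar x_{k+1}+O(\delta_k),\qquad v_y^\pm=\bar x_{k+1}+\epsilon_k\delta_{k+1}f_k+O(\delta_k).$$

The derivative $f_k$ is $-\mu_kd_k$ plus a multiple of $A\bar x_k$, so $f_k\neq0$. For $v\in\{v_z^\pm,v_y^\pm\}$ we get

$$\|v-y_k^\pm\|^2-\|v-z_k^\pm\|^2=2\langle v-z_k^\pm,a_k^\pm\rangle+\|a_k^\pm\|^2=\pm\langle w_k,\Delta\rangle+\mathcal E,$$

where $|\mathcal E|\le\epsilon_k^2\delta_k(\|d_k\|^2+2\|d_k\|\|f_k\|)+o(\delta_k)$. Fix $\epsilon_k$ so small that the first term determines the sign for all small $\delta$.

In the run where this sign is negative, $v_z$ satisfies both new cuts. In the other run, $v_y$ does. The older cuts hold by continuity. Thus the next iterate is $v_z$ in one run and $v_y$ in the other, which proves (3.5) for $k+1$.

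**Step 3** *The operator.*

Consider $(0,0)$ and the pairs $(z_k^\pm,a_k^\pm)$ with $k<n$. Two pairs with the same $k$ satisfy (2.4) with $\beta=0$, because $\|\Delta-\frac\alpha4D\|=\frac\alpha4\|D\|$.

Now compare a pair of index $k$ with an earlier pair or with $(0,0)$. By (3.4), the left side of (2.4) is $\epsilon_k\delta_{k+1}(1+o(1))$, while the right side is $O(\delta_{k+1}^2)$. So for small $\delta$, Lemma 2.2 supplies an operator $B$ that produces both runs. ∎

We next show that (3.2) is attained by a single problem. Since $T=I$ below, $L$ and $\gamma$ play no role.

**Theorem 3.3** Let $E_1=\ell_2$, $T=I$, $\alpha_n\equiv\alpha\in(0,1)$ and $\lambda>0$. There are a Lipschitz, strongly monotone operator $B:\ell_2\to\ell_2$ with $B0=0$, a unit vector $u_0$, an integer $n_0$ and $c>0$ with the following property. For each $N\in\{2,4,8,\dots\}$ there is a unit vector $u_N$ such that

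$$\|u_N-u_0\|\le2^{-2^{N/2}},\qquad\|x_{n_0+6N}(u_N)-x_{n_0+6N}(u_0)\|\ge\frac c{\sqrt N}.$$

**Proof** The runs proceed in rounds of six steps, and during round $j$ they are at distance about $1/j$ from the solution. In each round the fifth cut nearly duplicates a combination of earlier cuts, which magnifies a perturbation. The sixth cut passes the magnified perturbation to the next round. The proof has five steps.

**Step 1** *Parameters.*

We use the following vectors of $\mathbb R^4$.

| $r$ | $\xi_r$ | $d_r$ | $\xi_1-\xi_r$ |
|---|---|---|---|
| 1 | $(1,8,1,8)$ | $(1,0,0,0)$ | $0$ |
| 2 | $(0,8,1,8)$ | $(\frac14,\frac18,0,0)$ | $d_1$ |
| 3 | $(-3,6,1,8)$ | $(0,0,1,0)$ | $16d_2$ |
| 4 | $(-3,6,0,8)$ | $(0,0,\frac14,\frac18)$ | $16d_2+d_3$ |
| 5 | $(-3,6,-3,6)$ | $-\frac13d_1$ | $16d_2+16d_4$ |
| 6 | $(0,0,-3,6)$ | $-\frac13d_3$ | $64d_2+16d_4+45d_5$ |

They satisfy $\|\xi_r\|^2\le130$, $\|d_r\|\le1$ and

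$$\langle d_r,\xi_r\rangle=1,\qquad\langle d_r,\xi_s\rangle\le0\ \text{ and }\ \langle d_s,\xi_r\rangle\le\tfrac54\quad\text{for }r<s. \tag{3.6}$$

Each $d_r$ occurring in the last column of row $s$ is orthogonal to $\xi_s$. Hence $\langle\xi_1,\xi_s\rangle=\|\xi_s\|^2$.

Fix $m>0$, smaller than a suitable absolute constant, with $m^2\le\alpha/8000$. Put $\sigma=1-m^2$, $g_1=\sigma^{n_0}$ and $1/g_{j+1}=1/g_j+1$. Then $g_j-g_{j+1}=g_j^2+O(g_j^3)$. All constants in $O(\cdot)$ depend only on $m$. We take $n_0$ so large that $g_1$ is sufficiently small in terms of $m$.

Let $N(j)$ be the least power of two greater than $j$. By downward recursion between consecutive powers of two, define

$$\eta_j=g_j^2\prod_{j<k<N(j)}\eta_k,\qquad\text{so that }0<\eta_j\le g_j^2.$$

For $N\in\{2,4,8,\dots\}$ let $\delta_N=\eta_1\cdots\eta_{N-1}/10$. The products $P_j=\eta_j\cdots\eta_{N-1}$ satisfy $P_N=1$ and $P_j=g_j^2P_{j+1}^2$ for $N/2\le j<N$. Hence

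$$\delta_N\le2^{-2^{N/2}}. \tag{3.7}$$

We construct an infinite run with parameter $\delta=0$ and, for each $N$, a run with parameter $\delta=\delta_N$ that ends in round $N$. Put $\theta_1=\delta$ and $\theta_{j+1}=\theta_j/\eta_j$. In the run with parameter $\delta_N$,

$$0<\theta_1<\dots<\theta_N=\tfrac1{10},\qquad g_j^2\theta_{j+1}\le\tfrac1{10}\eta_j\quad(j<N). \tag{3.8}$$

Identify $\ell_2$ with a complex Hilbert space having orthonormal basis $u_0$, $b$, $f_{j,l}$ ($j\ge1$, $1\le l\le4$), and use the real part of its inner product. For the run with parameter $\delta$, put

$$u=e^{i\delta}u_0,\qquad U_j\xi=e^{i\theta_j}\sum_{l=1}^4\xi^{(l)}f_{j,l},\qquad p_j=mg_jU_j\xi_1,$$

$$h_j=-\frac{i}{\sqrt{130}}\sum_{l=1}^4\xi_1^{(l)}f_{j+1,l},\qquad t_j=\frac{\eta_j}4+\frac43g_j\|p_{j+1}\|\theta_{j+1}.$$

The unit vector $h_j$ does not depend on the run. In a finite run, $t_j$ is used only for $j<N$. So (3.8) gives $\frac14\le t_j/\eta_j\le\frac12$ whenever $t_j$ is used.

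**Step 2** *The points and the cuts.*

We describe a cut $\{\psi\le0\}$ by the affine function $\psi$. Let

$$\ell_j(v)=\langle v,u-p_j\rangle-g_j.$$

The first $n_0$ points are $\sigma^{k-1}u$, $1\le k\le n_0$. The cut at the $k$th point is $\langle v,u\rangle-\sigma^k$ for $k<n_0$, and it is $\ell_1$ for $k=n_0$.

Round $j$ then consists of points $x_{j,1},\dots,x_{j,6}$ with the respective cuts

$$\begin{aligned}\psi_{j,r}(v)&=\ell_j(v)+m\langle v,U_jd_r\rangle\qquad(r\le4),\\ \psi_{j,5}(v)&=\ell_j(v)+m\langle v,U_jd_5\rangle+\eta_j\big(t_j-\langle v,h_j\rangle\big),\\ \psi_{j,6}&=\tfrac43\ell_{j+1}-\tfrac13\psi_{j,3}.\end{aligned}$$

For $j\ge2$ we have $\psi_{j-1,3}(v)=\langle v,u+q\rangle-g_{j-1}$, where $q=mU_{j-1}(d_3-g_{j-1}\xi_1)$. Define

$$x_{j,s}=\zeta u+\rho q+wmg_jU_j\xi_s+\begin{cases}0,&s\le5,\\ t_jh_j,&s=6,\end{cases}$$

where $\zeta,\rho,w$ solve the linear system

$$w=1-\zeta+\rho,\qquad\zeta=g_j+wm^2g_j^2\|\xi_s\|^2,\qquad\rho\|q\|^2=g_{j-1}-\zeta. \tag{3.9}$$

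For $j=1$, take $\rho=0$ and $q=0$ and omit the last equation. The solution is unique and does not depend on the run. It satisfies

$$w=1+O(g_j),\qquad\rho=O(g_j^2),\qquad g_j\le\zeta\le g_j+g_j^2/4.$$

**Step 3** *Each point is the projection of $u$ onto the intersection of the preceding cuts.*

This is clear for the first $n_0$ points. Let $x=x_{j,s}$. We show that $x$ is feasible and that $u-x$ is a nonnegative combination of gradients of preceding cuts that vanish at $x$.

By (3.9), $\ell_j(x)=0$, and for $j\geq 2$ also $\psi_{j-1,3}(x)=\psi_{j-1,6}(x)=0$. For $r<s$, (3.6) gives

$$\psi_{j,r}(x)=wm^2g_j\langle d_r,\xi_s\rangle\le0.$$

The first $n_0-1$ cuts hold because $\zeta\le g_1/\sigma$.

Let $k<j$. Then $\zeta-g_k\le-g_k^2/2$ and $\ell_k(x)=\zeta-g_k+O(g_k^3)<0$. For $r\le5$,

$$\psi_{k,r}(x)=\begin{cases}(\zeta-g_k)(1-\langle d_r,d_3\rangle)+O(g_k^3),&k=j-1,\\ \zeta-g_k+O(g_k^3),&k\le j-2.\end{cases}$$

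These values are negative, apart from the case $(k,r)=(j-1,3)$ treated above. Finally, for $k\le j-2$,

$$\psi_{k,6}(x)=\zeta-g_{k+1}+\tfrac13(g_k-g_{k+1})+O(g_k^3)\le\big(-1+\tfrac14+\tfrac13\big)g_k^2+O(g_k^3)<0.$$

Thus $x$ is feasible.

Write $\xi_1-\xi_s=\sum c_rd_r$ as in the table, and put $\mu_r=wg_jc_r$. When $s=6$, replace $\mu_5$ and $\mu_1$ by

$$\mu_5=t_j/\eta_j,\qquad\mu_1=(\mu_5-45wg_j)/3>0.$$

The first equation of (3.9) gives

$$u-x=\sum_{r<s}\mu_r\nabla\psi_{j,r}+\mu\nabla\ell_j-\rho\nabla\psi_{j-1,3},\qquad\mu=w-\sum_{r<s}\mu_r\ge\tfrac14.$$

Only cuts vanishing at $x$ have $\mu_r\ne0$. If $j=1$, the last term is absent and $\ell_1$ is itself a cut. If $j\ge2$, substitute $\ell_j=\frac14\psi_{j-1,3}+\frac34\psi_{j-1,6}$. Since $\rho=O(g_j^2)$, all coefficients are nonnegative.

**Step 4** *The end of the run with parameter $\delta_N$.*

Put $g=g_N$. At $x_{N,5}$ we replace $\psi_{N,5}$ by the *final cut*

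$$\tilde\psi=\tfrac43\tilde\ell-\tfrac13\psi_{N,1},\qquad\tilde\ell(v)=\langle v,u-m^2\sqrt g\,b\rangle-(1-2m^4)g.$$

Let $\tilde q=mU_N(d_1-g\xi_1)$ and $\tilde x=\zeta u+\rho\tilde q+wm^2\sqrt g\,b$, where now

$$w=1-\zeta+\rho,\qquad\zeta=(1-2m^4)g+wm^4g,\qquad\rho\|\tilde q\|^2=g-\zeta.$$

Then $w=1+O(g)$, $\rho=O(g)$ and $\zeta=(1-m^4)g+O(g^2)$. Both $\psi_{N,1}$ and $\tilde\psi$ vanish at $\tilde x$, and

$$u-\tilde x=(w/4-\rho)\nabla\psi_{N,1}+(3w/4)\nabla\tilde\psi$$

has positive coefficients.

For $r=2,3,4$ we have $\psi_{N,r}(\tilde x)=-m^4g(1-\langle d_r,d_1\rangle)+O(g^2)<0$. For $k<N$, the function $\ell_k$ and every cut of round $k$ take at $\tilde x$ the value

$$\zeta-g_k+O(g_k^2)\le-m^4g_k+O(g_k^2)<0.$$

The first $n_0-1$ cuts also hold. Hence $\tilde x$ is the next projection. It is point number $n_0+6N$ of this run, and

$$\langle\tilde x,b\rangle\ge\tfrac12m^2\sqrt{g_N}\ge\tfrac12m^2\sqrt{g_1/N}. \tag{3.10}$$

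Every point of the run with parameter $0$ is orthogonal to $b$.

**Step 5** *One operator produces all the runs.*

To a point $x$ with cut $\psi$ we attach

$$\nu=\frac{\psi(x)}{m^2\|\nabla\psi\|^2},\qquad\hat a=\nu\nabla\psi,\qquad a=2m^2\hat a.$$

In every case $\psi(x)>0$, as the values below show. The point $x-a$ is the reflection of $x$ in $\{\psi=0\}$, so

$$\{v:\|v-(x-a)\|\le\|v-x\|\}=\{\psi\le0\}. \tag{3.11}$$

For the first $n_0-1$ points $\hat a=x$, and for the next one $\hat a=x+O(g_1^2)$. At step $(j,r)$,

$$\psi(x)=m^2g_j+O(g_j^2),\qquad\nabla\psi=u+mU_jd_r+O(g_j),\qquad|\nu-g_j|\le2m^2g_j.$$

For a final cut, $\psi(x)=(m^2+\frac83m^4)g_N+O(g_N^2)$ and $\nabla\psi=u+mU_Nd_5+O(\sqrt{g_N})$. So at every step $(j,r)$, including those with a final cut,

$$\|x-g_j(u+mU_j\xi_r)\|+\|\hat a-g_j(u+mU_jd_r)\|\le4m^2g_j. \tag{3.12}$$

Call a pair $(X,W)$ *$c$-positive* if $\langle X,W\rangle\ge c\|(X,W)\|^2$, where $\|(X,W)\|^2=\|X\|^2+\|W\|^2$. Our data are $(0,0)$ and the pairs $(x,\hat a)$ from all runs. We claim that the difference $(X,W)$ of any two data is $\frac1{2000}$-positive. For this it suffices to find a $10^{-3}$-positive pair $(X_0,W_0)$ with

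$$\|X-X_0\|+\|W-W_0\|\le10^{-4}\|(X_0,W_0)\|. \tag{3.13}$$

Primes will refer to the second datum.

(a) *Different steps $(j,r)\ne(j',r')$, in any two runs.* Let $(X_0,W_0)$ be the difference of the approximations in (3.12), and write $g=g_j$, $g'=g_{j'}$. The vectors of different rounds are orthogonal. Within one round, inner products between two runs acquire the factor $\cos(\theta_j-\theta_j')\in[0,1]$. By (3.6) and the inequality $g^2+g'^2-\frac54gg'\ge\frac38(g^2+g'^2)$,

$$\langle X_0,W_0\rangle\ge\|gu-g'u'\|^2+\tfrac38m^2(g^2+g'^2),$$

$$\|(X_0,W_0)\|^2\le2\|gu-g'u'\|^2+262\,m^2(g^2+g'^2).$$

So $(X_0,W_0)$ is $10^{-3}$-positive and has norm at least $m(g+g')/2$. The error is at most $4m^2(g+g')$, which gives (3.13) for small $m$.

(b) *The first datum is $(0,0)$ or one of the first $n_0$ of a run.* Approximate such data by $(x,x)$, and the others as in (3.12). The difference of the approximations is $10^{-3}$-positive by (3.6).

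Suppose the steps are different. A datum from round $j$ contributes an error of at most $4m^2g_j$, and in that case $\|(X_0,W_0)\|\ge mg_j$. Datum number $n_0$ contributes $O(g_1^2)$, and in that case $\|(X_0,W_0)\|\ge m^2g_1$. Thus (3.13) holds.

If the steps are the same, the difference is a complex multiple of one datum. It is therefore covered by the comparison with $(0,0)$.

(c) *The same step $(j,r)$ with $r\le5$, and no final cut.* Put $g=g_j$ and $\Theta=|\theta_j-\theta_j'|$. The earlier phases differ by at most $\Theta$. The pair

$$X_0=g\big(u-u'+m(U_j-U_j')\xi_r\big),\qquad W_0=g\big(u-u'+m(U_j-U_j')d_r\big)$$

is $\frac1{131}$-positive and has norm at least $mg\Theta$.

The norm $\|\nabla\psi\|$ does not depend on the run. Hence $\nu=\nu'$ for $r\le4$. For $r=5$,

$$\nu-\nu'=O(\eta_j|t_j-t_j'|)=O(g^2\eta_j|\theta_{j+1}-\theta_{j+1}'|)=O(g^2\Theta).$$

It follows that $X=X_0+O(g^2\Theta)$ and $W=(\nu/g)W_0+O(g^2\Theta)$. This gives (3.13).

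(d) *The same step $(j,6)$.* Put $g=g_j$ and $\Theta=\theta_{j+1}-\theta_{j+1}'$, ordering the runs so that $\Theta>0$. The earlier phases differ by at most $\eta_j\Theta\le g^2\Theta$.

Again $\|\nabla\psi\|$ does not depend on the run. The only term of $\psi_{j,6}(x_{j,6})$ that does is $-\frac43t_j\langle h_j,p_{j+1}\rangle$, so $\nu-\nu'=O(g^3\Theta)$. Therefore

$$X=\tfrac43g\|p_{j+1}\|\Theta h_j+O(g^3\Theta),\qquad W=-\tfrac43\nu(p_{j+1}-p_{j+1}')+O(g^3\Theta).$$

Both phases lie in $[0,\frac1{10}]$, so the definition of $h_j$ gives

$$\big\|p_{j+1}-p_{j+1}'+\|p_{j+1}\|\Theta h_j\big\|\le\tfrac1{10}\|p_{j+1}\|\Theta.$$

Hence $\|W-X\|\le\frac12\|X\|$, and $(X,W)$ is $\frac2{13}$-positive.

(e) *The same step $(N,5)$, with one final cut.* Here $\theta_N=\frac1{10}$. The other run continues beyond round $N$, so $\theta_N'\le\eta_N/10$. The pair $(X_0,W_0)$ defined in (c) has norm at least $mg_N/20$. By (3.12) the error is at most $8m^2g_N$, so (3.13) holds.

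This proves the claim. In terms of $a=2m^2\hat a$, it reads

$$\langle a-a',x-x'\rangle\ge\frac{m^2}{1000}\|x-x'\|^2+\frac1{4000m^2}\|a-a'\|^2.$$

Since $m^2\le\alpha/8000$, Lemma 2.2 applies with $\beta=m^2/1000$. For the resulting operator $B$, algorithm (1.3) has $z_n=x_n$ and $y_n=x_n-a$ at every point with a prescribed cut. By (3.11) and Steps 3 and 4, it reproduces all our runs. Take $u_N=e^{i\delta_N}u_0$. The theorem now follows from (3.7) and (3.10). ∎

**Corollary 3.4** For the problem of Theorem 3.3 there are $c_1,c_2>0$ such that, for all sufficiently small $\delta>0$,

$$\frac{c_1}{\sqrt{\log\log(1/\delta)}}\le\sup_{\|u-u_0\|\le\delta}\ \sup_n\|x_n(u)-x_n(u_0)\|\le\frac{c_2}{\sqrt{\log\log(1/\delta)}}.$$

**Proof** Condition (R) holds by case (ii) of Section 2, so Theorem 3.1 gives the upper bound. For the lower bound, take the least power of two $N\geq2$ with $2^{-2^{N/2}}\le\delta$. Then $N=O(\log\log(1/\delta))$, and Theorem 3.3 applies. ∎

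For this problem, the number of digits of the initial point needed to determine every iterate within $\varepsilon$ is therefore $\exp(\Theta(\varepsilon^{-2}))$. For (1.2), $O(\log(1/\varepsilon))$ digits suffice.

**Remark 3.5** The alternative imposed on $Z$ in (R) cannot be dropped. Take $E_1=E_2=\mathbb R^2$, $L=I$, $\lambda=1$ and $0<\gamma<1$. Let $T$ be the projection onto $\{v_2\le0\}$, and let $B(v_1,v_2)=(2v_1-v_2,\,2v_2-v_1)$. Then $Z$ is nonexpansive and the $Y_n$ are uniformly strict contractions.

For $u=(1,0)$ the cut given by $z_1$ is trivial, and $x_2(u)$ has second coordinate $\alpha_1/16$. For $u=(1,\delta)$ with $\delta>0$, that cut is $v_2\le(1-\gamma/2)\delta$. So $x_2$ is discontinuous at $(1,0)$.

## 4. Application to the split null point problem

Let $B_1$ and $B_2$ be maximal monotone operators on Hilbert spaces $H_1$ and $H_2$. The split null point problem asks for $x$ with $0\in B_1x$ and $0\in B_2Lx$. The iteration of Byrne, Censor, Gibali and Reich [14],

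$$x_{n+1}=J_\lambda^{B_1}\big(x_n-\gamma L^*(I-J_\lambda^{B_2})Lx_n\big),\qquad0<\gamma<2/\|L\|^2,$$

depends nonexpansively on its initial point. The strongly convergent algorithm of [3, Theorem 4.1] is (1.3) with $B=B_1$ and $T=J_\lambda^{B_2}$.

**Theorem 4.1** Consider the latter algorithm for a consistent problem with $0<\gamma<1/\|L\|^2$.

(1) Estimates (3.1) and (3.2) hold, for initial points as in Theorem 3.1, if $B_2$ has a single zero and $L$ is bounded below. They also hold if $B_2=0$ and $B_1$ is strongly monotone.

(2) For constant $\alpha_n$, the exponent in (3.1) is best possible as a uniform bound over $B_1$, even for $H_1=H_2=\mathbb R^n$ and $B_2=I$.

(3) For constant $\alpha_n$, the order in (3.2) is attained by one problem on $\ell_2$ with $B_2=0$ and $B_1$ Lipschitz and strongly monotone.

**Proof** Algorithm (1.3) uses $T$ only through $F(T)=B_2^{-1}(0)$. Part (1) is Theorem 3.1 in cases (i) and (ii) of Section 2. The choices $B_2=I$ and $B_2=0$ give $F(T)=\{0\}$ and $F(T)=H_2$. So (2) follows from Theorem 3.2, and (3) from Corollary 3.4. ∎
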